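# The Complexity of Boundary Crossing Probabilities for Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the smallest root mean square error with which the probability that a diffusion stays below a boundary can be computed from an average of $n$ evaluations of that boundary. The diffusion is scalar with unit coefficient and satisfies conditions close to those of the Exact Algorithm. The boundary ranges over a Hölder ball of exponent $\gamma$, bounded away from the starting point, and only evaluations of the boundary are charged. The optimal error has order $n^{-\gamma/(1-2\gamma)}$ for $\gamma<1/4$, $\sqrt{(\log n)/n}$ for $\gamma=1/4$, $n^{-2\gamma}$ for $1/4<\gamma\le1/2$, and $n^{-\gamma-1/2}$ for $\gamma\ge1/2$. In particular, an unbiased estimator with variance and mean cost bounded over the ball exists if and only if $\gamma>1/4$. The proofs rest on a bound for the near-maxima of Brownian motion that is uniform over all deterministic continuous drifts.

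**Keywords** Boundary crossing probability · Exact simulation · Information-based complexity · Unbiased estimation · Near-maxima of Brownian motion

**AMS 2000 Subject Classification** 65C05 · 60J65 · 65Y20

## 1 Introduction

Beskos et al. (2008, Section 5) simulate exactly the time at which Brownian motion reaches a $C^2$ boundary. A basic use of such draws is to estimate crossing probabilities without bias, and an exact algorithm of bounded mean cost does so at the rate $n^{-1/2}$. This paper asks how far that rate can be improved for smooth boundaries, and how rough the boundary can be before it is lost. We answer both questions by matching upper and lower bounds.

Consider the diffusion

$$dX_s=\alpha(X_s)\,ds+dB_s,\qquad X_0=0,\quad s\in[0,1],$$

with law $\mathbb Q$. Let $\mathbb W$ be the Wiener measure and $A(u)=\int_0^u\alpha(z)\,dz$. We assume the following throughout.

(C₀) $\mathbb Q$ has a density with respect to $\mathbb W$, given by Girsanov's formula.

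(C₁) $\alpha\in C^1$.

(C₂) $\alpha^2+\alpha'$ is bounded below.

(C₃) The function $\exp\{A(u)-u^2/2\}$ is bounded.

These are the conditions of Beskos et al. (2008), except that they require the function in (C₃) to be integrable. Brownian motion and the mean-reverting Ornstein–Uhlenbeck process satisfy them. By Itô's formula the density is

$$G(X)=\exp\Big\{A(X_1)-\frac12\int_0^1(\alpha^2+\alpha')(X_s)\,ds\Big\}.\tag{1}$$

For $\gamma>0$ put $m=\lceil\gamma\rceil-1$. Let $\mathcal F_\gamma$ be the class of $C^m$ functions $f:[0,1]\to[1,2]$ with $|f^{(m)}(s)-f^{(m)}(t)|\le|s-t|^{\gamma-m}$ for all $s,t$. The quantity to be computed is

$$p(f)=\mathbb Q\,[\,X_s<f(s)\text{ for all }s\in[0,1]\,].$$

An *algorithm* knows $\alpha$ and $\gamma$, and has a random seed whose law does not depend on $f$. It evaluates $f$ at points chosen one at a time, as measurable functions of the seed and the earlier answers. It stops a.s. and returns a number $\hat p$. Its *cost* is the number of evaluations; all other operations are free. Define

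$$e_n=\inf\ \sup_{f\in\mathcal F_\gamma}\big(E(\hat p-p(f))^2\big)^{1/2},$$

where the infimum is over algorithms with mean cost at most $n$ for every $f\in\mathcal F_\gamma$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $\gamma$.

**Theorem 1** *Under (C₀)–(C₃), for $n\ge2$,*

$$e_n\asymp\begin{cases}n^{-\gamma/(1-2\gamma)},&0<\gamma<1/4,\\[2pt] \sqrt{(\log n)/n},&\gamma=1/4,\\[2pt] n^{-2\gamma},&1/4<\gamma\le1/2,\\[2pt] n^{-\gamma-1/2},&\gamma\ge1/2.\end{cases}$$

*For $\gamma>1/4$ the rate is attained by an unbiased estimator. For deterministic algorithms the optimal error has order $n^{-\gamma}$, for every $\gamma>0$. The lower bounds remain valid if each evaluation also returns all derivatives of $f$ that exist at the chosen point.*

**Corollary 1** *Under (C₀)–(C₃), there is an unbiased estimator of $p(f)$ with variance and mean cost bounded on $\mathcal F_\gamma$ if and only if $\gamma>1/4$.*

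Indeed, for $\gamma>1/4$ the estimator is supplied by the theorem. Conversely, averaging copies of such an estimator gives $e_n=O(n^{-1/2})$, which is false for $\gamma\le1/4$.

Piecewise linear approximation of a $C^2$ boundary on $n$ intervals has error $O(n^{-2})$; see Pötzelberger and Wang (2001), Borovkov and Novikov (2005) and, for diffusions, Downes and Borovkov (2008). Theorem 1 shows that the optimal order in the number of evaluations is $n^{-5/2}$. Exact methods for time-dependent thresholds have been developed further by Khurana et al. (2024). Pollock et al. (2016) decide crossings of irregular barriers by extending the $\varepsilon$-strong simulation of Beskos et al. (2012). Liang (2026) expands first-passage distributions along Cameron–Martin perturbations of the boundary, and Taillefumier and Magnasco (2013) describe a transition in the first-passage density at Hölder exponent $1/2$. We know of no earlier determination of $e_n$.

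Two classical problems provide a comparison. On a Hölder ball, the optimal randomised rate is $n^{-\gamma-1/2}$ for integration and $n^{-\gamma}$ for maximisation (Bakhvalov 1959; Novak 1988). A crossing probability is an average of a function of a maximum. It is as easy as an integral exactly when $\gamma\ge1/2$, and its exponent is asymptotic to that of maximisation as $\gamma\to0$.

The remainder of the paper has five sections. Section 2 proves the bound on near-maxima and expresses $p(f)$ through a maximum. Section 3 constructs the optimal estimators. Section 4 proves the lower bounds for $\gamma\ne1/4$ and for deterministic algorithms. Section 5 builds the example that forces the logarithm at $\gamma=1/4$. Section 6 comments on the scope of the results.

## 2 A Factorisation of the Crossing Probability

### 2.1 Near-maxima of Brownian Motion with Arbitrary Drift

Let $W$ be a Brownian motion, $g:[0,T]\to\mathbf R$ a deterministic continuous function, and $Y=W+g$. Let $M$ be the maximum of $Y$ and $\tau$ the first time at which it is attained. The *$\ell$-blocks* are the intervals $J_i=[i\ell,(i+1)\ell]\cap[0,T]$ with $0\le i\ell<T$. Let $N(\ell,x)$ be the number of $\ell$-blocks that contain a point where $Y\ge M-x$.

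For $g=0$, Grill et al. (2018) bound the number of near-optimal grid points by decomposing the path into meanders. That decomposition is not available for a general drift, and we use a recursion over scales instead. Ota (2026) studies a different measure of the size of sets of near-maximisers, their diameter.

**Theorem 2** *There are absolute constants $C_0\ge1$ and $H$ such that, for all $T$, $g$, $\ell>0$ and $x\ge0$:*

1. $E\,N(\ell,x)\le C_0(1+x^2/\ell)$.
2. *With probability at least $49/50$, the oscillation of $W$ on each $\ell$-block containing $\tau$ is at most $H\sqrt\ell$.*

*Proof* Put $d=\sqrt{\ell/2}$ and $\mu(\ell)=E\,N(\ell,d)$. Only the increments of $W$ matter, so we may start it from $0$ at time $-\ell$ and continue it beyond $T$.

Let $J_i^*=((i-1)\ell,(i+2)\ell)$. Let $e_i$ equal $d$ on $[i\ell,(i+1)\ell]$, vanish outside $J_i^*$, and be linear on the two remaining intervals. Since $\int(e_i')^2=1$, the variable $\xi_i=\int e_i'\,dW$ is standard normal and independent of $Y-\xi_ie_i$. Hence

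$$\max_{J_i}Y-\max_{[0,T]\setminus J_i^*}Y=d\,(\xi_i-b_i),$$

where $b_i\in[-\infty,\infty)$ is independent of $\xi_i$. We make three observations.

- If $J_i$ is counted in $N(\ell,d)$, then $\xi_i\ge b_i-1$.
- If $\xi_i>b_i$, then $\tau\in J_i^*$. This happens for at most three indices.
- If $\xi_i\ge b_i-2$, then either $\tau\in J_i^*$ or $J_i$ is counted in $N(\ell,2d)$. Moreover $N(\ell,2d)\le4N(4\ell,2d)$.

Let $\bar\Phi$ be the standard normal tail. The ratio $\bar\Phi(b-1)/\bar\Phi(b-2)$ tends to $0$ as $b\to\infty$. So there is an absolute constant $C_1$ with

$$\bar\Phi(b-1)\le C_1\bar\Phi(b)+\tfrac18\bar\Phi(b-2),\qquad b\in[-\infty,\infty).$$

Substitute $b=b_i$, take expectations and sum over $i$. The three observations give

$$\mu(\ell)\le3C_1+\tfrac18\{3+4\mu(4\ell)\}.$$

Since $\mu(\ell)=1$ for $\ell\ge T$, induction yields $\mu(\ell)\le6C_1+2$ for all $\ell$. For general $x$, take the least integer $k\ge1$ with $kd\ge x$. Then $E\,N(\ell,x)\le k^2\mu(k^2\ell)$, which proves part 1.

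For part 2, let $O_i\sqrt\ell$ be the oscillation of $W$ on $J_i$. Obtain $\widetilde W$ from $W$ by resampling the increments in $J_i$, and let $\widetilde O_i$ be the corresponding variable. Then $|\widetilde W-W|\le(O_i+\widetilde O_i)\sqrt\ell$. On the event $\{\tau\in J_i,\ k<O_i\le k+1,\ \widetilde O_i\le1\}$, the path $\widetilde W+g$ therefore comes within $2(k+2)\sqrt\ell$ of its maximum on $J_i$.

Now $\widetilde O_i$ is independent of $W$, and $\widetilde W$ is a Brownian motion independent of $O_i$. Also $P[\widetilde O_i\le1]$ is bounded below, and $P[O_i>k]\le4e^{-k^2/8}$. Summing over $i$ and applying part 1, we find

$$\sum_iP[\tau\in J_i,\ k<O_i\le k+1]\le C_2(k+2)^2e^{-k^2/8}$$

with $C_2$ absolute. Sum over $k\ge H$ for a large integer $H$. □

Taking $\ell=x^2$ shows that the mean time spent within $x$ of the maximum is at most $2C_0x^2$, whatever the drift.

### 2.2 Reduction to a Maximum

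As in the Exact Algorithm, we separate the endpoint of the path from its bridge. Here the endpoint will be integrated out. Write $B_s=\beta_s+s\xi$, where $\beta$ is a standard Brownian bridge and $\xi$ an independent standard normal variable. In this subsection and in Section 3, set

$$Y_s=\frac{\beta_s-f(s)}{s},\qquad M=\sup_{0<s\le1}Y_s,\qquad\sigma=\inf\{s:\beta_s=1-2s\},$$

$$\psi(x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^{-x}G\big((\beta_s+sz)_{s\le1}\big)\,e^{-z^2/2}\,dz.$$

The random function $\psi$ does not depend on $f$.

**Proposition 1** *Let $f:[0,1]\to[1,2]$ be continuous.*

1. *We have $p(f)=E\,\psi(M)$. The function $\psi$ is non-increasing and Lipschitz, with a non-random constant.*
2. *The supremum $M$ is attained in $[\sigma,1]$, and $1/\sigma$ has finite moments of all orders.*
3. *Let $h=2^{-k}$. Given $\sigma$, the mean number of dyadic intervals of length $h$ that contain a point $s\ge\sigma$ with $Y_s\ge M-x$ is at most $C(1+x^2/h)$.*

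*Proof* The path $B$ stays below $f$ if and only if $\xi<-M$, which gives the formula. By Eq. 1 and (C₂), the integrand defining $\psi$ is at most $C\exp\{A(z)-z^2/2\}$. This is bounded by (C₃).

For $s<\sigma$ we have $Y_s<-2\le Y_1$. Also $P[\sigma\le s]\le Ce^{-c/s}$. This proves part 2.

For part 3 use the transformation of Doob (1949): with $u=1/s-1$, the process $W_u=\beta_s/s$ is a Brownian motion. By the strong Markov property of $\beta$, conditionally on $\sigma$ it is a Brownian bridge from $0$ to $T-1$ on $[0,T]$, where $T=1/\sigma-1$. In the variable $u$, the process $Y$ is this bridge plus a continuous function.

Subtract the mean of the bridge and read each half from its outer endpoint. Each half then has density at most $\sqrt2$ with respect to Brownian motion. A point within $x$ of $M$ is within $x$ of the maximum over its own half, so Theorem 2 applies to each half. Finally $|ds/du|\le1$, so the image of an $h$-block meets at most three dyadic intervals of length $h$. □

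## 3 The Layered Maximum Estimator

### 3.1 Construction

We enclose $M$ in a sequence of shrinking layers, evaluating $f$ only where the maximum may still lie. This is branch and bound in the manner of Shubert (1972). The sequence is then cut at a random level, as in Rhee and Glynn (2015).

Put $h_k=2^{-k}$. On a dyadic interval $J$ of length $h_k$, at most $m+1$ evaluations yield a continuous function $f_J$ with

$$f\le f_J\le f+\kappa h_k^\gamma\quad\text{on }J,\qquad\kappa=\kappa(\gamma).$$

For $\gamma\le1$ take $f_J(s)=f(t_J)+|s-t_J|^\gamma$ with a node $t_J\in J$, so that $\kappa=2$. For $\gamma>1$ take the interpolating polynomial at $m+1$ equally spaced nodes, raised by its standard error bound $Ch_k^\gamma$. Write

$$\varepsilon_k=\kappa h_k^\gamma/\sigma,\qquad y_J=\max_{s\in J\cap[\sigma,1]}\frac{\beta_s-f_J(s)}{s}.$$

Thus $y_J\le\max_{J\cap[\sigma,1]}Y\le y_J+\varepsilon_k$.

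Fix levels $k_0<k_1\le\infty$. At level $k_0$ the functions $f_J$ are computed for all $J$, once and for all, with deterministic nodes. At later levels, when $\gamma\le1$, the nodes $t_J$ are independent and uniform on their intervals, and independent of $\beta$.

**Layers of the maximum**

1. Simulate $\beta$. Set $k=k_0$ and examine all intervals of level $k_0$ that meet $[\sigma,1]$.
2. Let $L_k$ be the largest value $y_J$ found at levels up to $k$.
3. Retain the examined intervals of level $k$ with $y_J\ge L_k-\varepsilon_k$. Let $R_k$ be their number.
4. Examine those halves of the retained intervals that meet $[\sigma,1]$. Increase $k$ by one and go to 2.

An interval containing a maximiser of $Y$ is always retained. Every retained interval contains a point with $Y\ge M-2\varepsilon_k$. Put $\delta=\max(1-2\gamma,0)$. By Proposition 1,

$$0\le\Delta_k:=M-L_k\le\varepsilon_k,\qquad E\,R_k\le Ch_k^{-\delta}.\tag{2}$$

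Let $1\ge\pi_{k_0}\ge\pi_{k_0+1}\ge\dots$ be positive, with $\pi_k$ determined by the run up to level $k$. Draw an independent uniform variable $U$, and pass from level $k$ to level $k+1$ only if $U\le\pi_k$. Define

$$Z=\sum_{k_0\le k<k_1}\{\psi(L_{k+1})-\psi(L_k)\}\frac{\mathbb I[U\le\pi_k]}{\pi_k}.$$

The estimator is $\hat p=E\,\psi(L_{k_0})+\bar Z$, where $\bar Z$ is the average of $r$ independent copies of $Z$. Its first term depends on $f$ only through the evaluations at level $k_0$.

**Proposition 2** *The bias of $\hat p$ is at most $Ch_{k_1}^\gamma$ in absolute value, and is zero if $k_1=\infty$. Moreover,*

$$\operatorname{Var}\hat p\le\frac Cr\sum_{k_0\le k<k_1}E\,\frac{\Delta_k^2}{\pi_k},\qquad E[\mathrm{cost}]\le C2^{k_0}+Cr\sum_{k_0\le k<k_1}E[\pi_kR_k].$$

*Proof* Condition on the uncut run, and put $D_k=\psi(L_k)-\psi(L_{k_1})$, with $L_\infty=M$. The sequence $D_k$ is non-increasing and satisfies $0\le D_k\le C\Delta_k$. Averaging over $U$ gives the mean $-D_{k_0}$ and the second moment

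$$\sum_{j,k}\frac{(D_j-D_{j+1})(D_k-D_{k+1})}{\pi_{j\wedge k}}=\sum_k\frac{D_k^2-D_{k+1}^2}{\pi_k}\le C\sum_k\frac{\Delta_k^2}{\pi_k}.$$

Hence $E\hat p=E\,\psi(L_{k_1})$, and the bias bound follows from Eq. 2. The step from level $k$ to level $k+1$ uses at most $2(m+1)R_k$ evaluations. □

### 3.2 Upper Bounds for $\gamma\ne1/4$

It suffices to reach the stated errors at mean cost $O(n)$, when $n$ is a power of two.

Suppose $\gamma>1/4$, so that $\delta<2\gamma$. Choose $b\in(\delta,2\gamma)$ and take

$$2^{k_0}=n,\qquad k_1=\infty,\qquad\pi_k=2^{-b(k-k_0)},\qquad r=\lceil n^{1-\delta}\rceil.$$

By Eq. 2, the two sums in Proposition 2 are $O(n^{-2\gamma})$ and $O(n^\delta)$. The estimator is unbiased, its mean cost is $O(n)$, and its variance is $O(n^{-2\gamma-1+\delta})$. The latter is $O(n^{-4\gamma})$ for $\gamma\le1/2$ and $O(n^{-2\gamma-1})$ for $\gamma\ge1/2$.

Suppose $\gamma<1/4$. Choose $b\in(2\gamma,\delta)$ and take

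$$k_0=0,\qquad2^{\delta k_1}\asymp n,\qquad\pi_k=2^{-bk},\qquad r=\lceil2^{bk_1}\rceil.$$

The two sums are now $O(2^{(b-2\gamma)k_1})$ and $O(2^{(\delta-b)k_1})$. The mean cost is $O(n)$, and the error is $O(2^{-\gamma k_1})=O(n^{-\gamma/(1-2\gamma)})$.

For every $\gamma$, the deterministic estimator $E\,\psi(L_{k_0})$ with $2^{k_0}=n$ has error $O(n^{-\gamma})$.

### 3.3 The Upper Bound for $\gamma=1/4$

Optimising non-random $\pi_k$ against Eq. 2 gives only the error $(\log n)/\sqrt n$, as is usual in the critical case of a multilevel method (Giles 2008). The improvement below uses the fact that the two bounds in Eq. 2 cannot both be sharp at many levels of the same run. While the retained set is large, the random nodes find a nearly maximal value. Once it is small, further levels are cheap.

**Proposition 3** *For $\gamma=1/4$ we have $e_n\le C\sqrt{(\log n)/n}$.*

*Proof* Take $2^{k_0}=n$ and $k_1=2k_0$, so that the bias is $O(n^{-1/2})$. Write $j=k-k_0$ and $\varepsilon=\varepsilon_{k_0}$. Then $\varepsilon_k^2=\varepsilon^22^{-j/2}$ and $E\varepsilon^2\le Cn^{-1/2}$.

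The retained length $R_kh_k$ is non-increasing in $k$. Let $j^*\le\infty$ be the first $j$ at which it is at most $2/n$, and set

$$\pi_k=\min\{2^{-(j\wedge j^*)/2},\ \sqrt n\,2^{-j}\}.$$

If $j\ge j^*$ then $R_k\le2^{j+1}$. Therefore

$$E[\pi_kR_k]\le2^{-j/2}E\,R_k+2\sqrt n\le C\sqrt n.$$

We claim that

$$\sum_{k_0\le k<k_1}E[\Delta_k^2/\pi_k]\le Cn^{-1/2}.\tag{3}$$

Given this, the choice $r=\lceil\sqrt n/k_0\rceil$ gives mean cost $O(n)$ and variance $O(k_0/n)$, as required.

To prove Eq. 3, use $1/\pi_k\le2^{(j\wedge j^*)/2}+2^j/\sqrt n$. Since $\Delta_k\le\varepsilon_k$,

$$\sum_{j<k_0}\Delta_k^2\,2^j/\sqrt n\le C\varepsilon^2,\qquad\sum_{j\ge j^*}\Delta_k^2\,2^{j^*/2}\le C\varepsilon^2.$$

It remains to bound the mean of $V=\sum_{j<j^*\wedge k_0}2^{j/2}\Delta_k^2$.

Let $\Omega_0$ be the event that $|Y_s-Y_t|\le3|s-t|^{1/4}/\sigma$ whenever $s,t\in[\sigma,1]$ and $|s-t|\le1/n$. Let $\|\beta\|$ be the $1/3$-Hölder constant of $\beta$, which has finite moments. For such $s,t$,

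$$|Y_s-Y_t|\le\frac{|s-t|^{1/4}}{\sigma}\Big\{1+\|\beta\|n^{-1/12}+\frac{\|\beta\|+2}{\sigma}\,n^{-3/4}\Big\}.$$

Markov's inequality gives $P[\Omega_0^c]\le Cn^{-1/12}$. Since $V\le k_0\varepsilon^2$, the Cauchy–Schwarz inequality gives $E[V;\Omega_0^c]\le Cn^{-1/2}$.

Now condition on a path $\beta$ in $\Omega_0$. Let $x$ be the least non-negative number for which

$$S=\{s\in[\sigma,1]:Y_s\ge M-x\}$$

has measure at least $1/n$, with $x=\infty$ if there is none. If $j<j^*$, the retained intervals cover a subset of $[\sigma,1]$ of measure at least $2/n-h_k\ge1/n$. On that subset $Y\ge M-2\varepsilon_k-\frac32\varepsilon_k$. Thus $j<j^*$ implies $x\le4\varepsilon_k$.

Imagine that the nodes of all dyadic intervals are drawn in advance. For $k>k_0$, every node $t_J\ge\sigma$ of level $k$ satisfies $Y_{t_J}\le L_k$. If $J$ is examined, this holds because $f_J(t_J)=f(t_J)$. Otherwise an ancestor $J'$ was discarded at some level $i<k$, and $Y_{t_J}\le y_{J'}+\varepsilon_i<L_i\le L_k$. So $\Delta_k>x$ requires all nodes of level $k$ to miss $S$. For finite $x$ this has conditional probability

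$$\prod_J(1-|S\cap J|/h_k)\le\exp(-2^j).$$

Consequently, on $\Omega_0$,

$$E[V\mid\beta]\le\varepsilon^2+\varepsilon^2\sum_{j\ge1}\mathbb I[x\le4\varepsilon_k]\,\big\{(x/\varepsilon_k)^2+\exp(-2^j)\big\}\le C\varepsilon^2,$$

because the $\varepsilon_k$ decrease geometrically. This proves Eq. 3. □

## 4 Lower Bounds

We hide narrow spikes at random positions in the boundary. An algorithm must estimate how frequent they are from the few that it finds. Since $e_n$ is non-increasing, we may assume that $n$ is large.

### 4.1 Boundaries with Hidden Spikes

From now on, $W_s=B_s-B_{1/2}$ for $s\in[1/2,1]$. Fix a smooth function $v$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

A *design* consists of the following.

- A continuous function $g:[1/2,1]\to[0,1/4]$ with $g(1/2)=0$.
- Finite families $\mathcal I_1,\dots,\mathcal I_K$ of dyadic subintervals of $[1/2,1]$, called *sites*. All sites have disjoint interiors, and those in $\mathcal I_k$ have a common length $h_k$.
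- Heights $\rho_1,\dots,\rho_K\in(0,1/4]$.

A site $J\in\mathcal I_k$ carries the spike $v_J(s)=\rho_kv((s-\min J)/h_k)$. For a vector $\eta$ of zeros and ones indexed by the sites, define

$$f_\eta=\tfrac32\ \text{ on }[0,\tfrac12],\qquad f_\eta=\tfrac32-g-\sum_J\eta_Jv_J\ \text{ on }[\tfrac12,1].$$

We require that every $f_\eta$ belong to $\mathcal F_\gamma$.

Set $Y=W+g$, with maximum $M$ and first maximiser $\tau$. Let $M_\eta$ be the maximum of $Y+\sum_J\eta_Jv_J$. Call a site $J\in\mathcal I_k$ *useful* if $\max(Y+v_J)\ge M+\rho_k/2$. This holds if $Y\ge M-\rho_k/2$ throughout $J$, and it implies $\max_JY\ge M-\rho_k/2$.

Fix $a\in(0,1)$ so small that the event

$$\Gamma_0=\{\max W\ge a,\ \max|W|\le1/a\}$$

has probability at least $49/50$.

**Proposition 4** *If $\eta\le\eta'$ coordinatewise and $0<\rho\le1/4$, then*

$$p(f_\eta)-p(f_{\eta'})\ge c\rho\,P[\Gamma_0,\ M_\eta=M,\ M_{\eta'}\ge M+\rho/2].$$

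*Proof* Condition on a path $W$ in the event on the right. Suppose that $B$ stays in $(-1/a-1,3/2)$ during $[0,1/2]$, and that

$$B_{1/2}\in[\,3/2-M-\rho/2,\ 3/2-M\,).$$

Then $B$ stays below $f_\eta$ but reaches $f_{\eta'}$. The displayed interval lies in $[-1/a,3/2-a]$, where the density at time $1/2$ of the killed Brownian motion is bounded below. So these requirements have conditional probability at least $c\rho$. The resulting paths take values in $[-2/a-1,2]$, and on such paths $G\ge c$ by Eq. 1 and (C₁). □

The next result adapts the proof of the van Trees inequality (see Gill and Levit 1995) to a target that depends on the unobserved spikes. Put

$$q_k=\frac1{100\,C_0K(1+\rho_k^2/h_k)},\qquad u_k=\max_{J\in\mathcal I_k}P[J\text{ is useful}].$$

**Proposition 5** *Fix a design and an algorithm of mean cost at most $n$ on $\mathcal F_\gamma$. There are numbers $n_k\ge0$ with $\sum_kn_k\le n$, and an event $\Gamma$ of probability at least $24/25$ on an extension of the space of $W$, such that*

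$$\sup_{f\in\mathcal F_\gamma}E(\hat p-p(f))^2\ \ge\ c\sum_{k=1}^K\frac{q_k^2\rho_k^2\,(w_k-n_ku_k)_+^2}{1+q_kn_k},\tag{4}$$

*where $w_k=E\big[\mathbb I_\Gamma\cdot\#\{\text{useful sites in }\mathcal I_k\}\big]$.*

*Proof* We may assume that the left side is finite. Draw $\theta_1,\dots,\theta_K$ independently with density $\lambda(\theta)=2\sin^2(\pi\theta)$ on $[1,2]$. Given these, let the $\eta_J$ be independent Bernoulli variables with mean $q_k\theta_k$ for $J\in\mathcal I_k$. Run the algorithm on $f_\eta$. The seed, the pair $(\theta,\eta)$ and the path $W$ are taken independent.

Let $\iota_J$ indicate that the algorithm evaluates the boundary in the interior of $J$, and put $n_k=\sum_{J\in\mathcal I_k}E\iota_J$. Then $\sum_kn_k\le n$. Two facts will be used: $\iota_J$ does not depend on $\eta_J$, and when $\iota_J=0$ neither does $\hat p$. Both remain true if evaluations return derivatives.

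For $J\in\mathcal I_k$ define the scores

$$s_J=\frac{\eta_J-q_k\theta_k}{\theta_k(1-q_k\theta_k)},\qquad S_k=\frac{\lambda'(\theta_k)}{\lambda(\theta_k)}+\sum_{J\in\mathcal I_k}\iota_Js_J.$$

Given everything except $\eta_J$, the variable $s_J$ has mean zero and second moment at most $2q_k$. The terms $\iota_Js_J$ are therefore orthogonal to all functions of $\theta$. They are also mutually orthogonal: split according to which of two sites is visited first, and average over the spike of the other. Thus the $S_k$ are orthogonal, and

$$E\,S_k^2\le4\pi^2+2q_kn_k.$$

Let $F=\hat p-p(f_\eta)$. Let $D_J\ge0$ be the decrease of $p(f_\eta)$ when $\eta_J$ is changed from $0$ to $1$. Integration by parts in $\theta_k$ gives

$$E\Big[F\Big\{\frac{\lambda'(\theta_k)}{\lambda(\theta_k)}+\sum_{J\in\mathcal I_k}s_J\Big\}\Big]=0.$$

Averaging over $\eta_J$ gives $E[F(1-\iota_J)s_J]=q_kE[(1-\iota_J)D_J]$. Hence $E[FS_k]=-q_k\Lambda_k$, where

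$$\Lambda_k=\sum_{J\in\mathcal I_k}E[(1-\iota_J)D_J]\ge0.$$

By Bessel's inequality,

$$E\,F^2\ge\sum_k\frac{q_k^2\Lambda_k^2}{4\pi^2+2q_kn_k}.\tag{5}$$

It remains to bound $\Lambda_k$ from below. Let $\Gamma_1$ be the event that $\max_JY\le M-\rho_k$ for every $k$ and every $J\in\mathcal I_k$ with $\eta_J=1$. By Theorem 2,

$$P[\Gamma_1^c]\le\sum_k2q_kC_0(1+\rho_k^2/h_k)=1/50.$$

Set $\Gamma=\Gamma_0\cap\Gamma_1$. On $\Gamma_1$, no subset of the spikes present in $\eta$ changes the maximum. Proposition 4 therefore gives

$$D_J\ge c\rho_k\,P[\Gamma,\ J\text{ is useful}\mid\eta].$$

The conditional probability is at most $u_k$. Multiplying by $1-\iota_J$, summing and taking expectations, we obtain $\Lambda_k\ge c\rho_k(w_k-n_ku_k)$. Substitute this in Eq. 5. □

We also need an elementary bound. Let $J\subset[1/2,1]$ be an interval of length $h\le1/4$, and put $I=[5/8,7/8]$. Then

$$P[\max_JW\ge\max W-x]\le\begin{cases}C(x+\sqrt h)&\text{for all }J,\\ C(x^2+h)&\text{if }J\subset I.\end{cases}\tag{6}$$

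To see this, let $O$ be the oscillation of $W$ on $J$. On the event in question, the two Brownian paths that leave $J$ to the left and to the right each rise by at most $x+O$. These paths and $O$ are independent. A Brownian path of duration at least $1/8$ rises by at most $y$ with probability at most $Cy$. At least one of the two paths has such a duration, and both do if $J\subset I$.

### 4.2 Perturbations of a Constant Boundary

**Proposition 6** *The lower bounds of Theorem 1 hold for $\gamma\ne1/4$, and for deterministic algorithms for every $\gamma$.*

*Proof* Take $g=0$ and $K=1$. The sites are all dyadic intervals of a small length $h$ in $I$, and the height is $\rho=c_1h^\gamma$. For small $c_1=c_1(\gamma)\le1/4$, all the $f_\eta$ belong to $\mathcal F_\gamma$. Put $\nu=\max(1,\rho^2/h)$. Then $q_1\asymp1/\nu$, and $u_1\le C\nu h$ by Eq. 6.

We claim that, for some constant $c_2>0$ and all small $h$,

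$$P[\text{at least }c_2\nu\text{ sites are useful}]\ge0.15.\tag{7}$$

If $\gamma\ge1/2$, then $\nu=1$, and a site is useful when $\tau$ lies in its middle half. By the arcsine law, some site has this property with probability at least $1/(2\pi)>0.15$.

If $\gamma<1/2$, let $\ell$ be the largest power of two with $H\sqrt\ell\le\rho/2$. Then $\ell\asymp\rho^2$, and $h\le\ell\le1/8$ for small $h$. The arcsine law gives $P[\tau\in I]=1/3$. By Theorem 2, with probability at least $1/3-1/50$, the $\ell$-block containing $\tau$ lies in $I$ and all its $\ell/h$ sites are useful. This proves Eq. 7.

It follows that $w_1\ge c_2\nu/10$. Choose $c_3>0$ so small that $nh\le c_3$ implies $nu_1\le c_2\nu/20$. Then Eq. 4 yields

$$e_n^2\ge\frac{c\rho^2}{1+n/\nu}\qquad\text{whenever }nh\le c_3.$$

The choice $h\asymp1/n$ gives $e_n^2\ge cn^{-2\gamma-1}$ for $\gamma\ge1/2$, and $e_n^2\ge cn^{-4\gamma}$ for $\gamma<1/2$. For $\gamma<1/4$ choose instead $h\asymp n^{-1/(1-2\gamma)}$. Then $\nu\asymp n$, and $e_n^2\ge cn^{-2\gamma/(1-2\gamma)}$.

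Finally, run a deterministic algorithm on the constant boundary $3/2$, with $h\asymp1/n$ and $nh\le c_3$. Place a spike on every site that it does not visit; its output does not change. By Markov's inequality, the probability that at least $c_2\nu$ of the visited sites are useful is at most $1/20$. By Eq. 7, with probability at least $0.08$, the event $\Gamma_0$ occurs and some unvisited site is useful. Proposition 4 shows that the two values of $p$ differ by at least $c\rho\ge cn^{-\gamma}$. □

## 5 An Example at the Critical Exponent

For $\gamma=1/4$ the preceding design gives only $e_n^2\ge c/n$. To gain a factor $\log n$, we hide spikes of about $\log n$ different sizes and force the algorithm to search for each size in a different place. We do this with a lacunary function $g$, which makes the near-maxima at different scales lie in disjoint sets.

**Proposition 7** *For $\gamma=1/4$ we have $e_n^2\ge c(\log n)/n$.*

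*Proof* **The function $g$.** Put $\ell_k=2^{-10k}$. Choose integers $j_0<j_1$ with

$$\ell_{j_0}\asymp n^{-3/4},\qquad\ell_{j_1}\asymp n^{-7/8}.$$

The families of sites will be indexed by $j_0\le k\le j_1$, so that $K\asymp\log n$. Let $\chi$ be the 1-periodic function given on $[0,1]$ by $\chi(t)=(1-8|t-1/8|)_+$. With $H$ from Theorem 2, set

$$g(s)=2H\sum_{j=j_0}^{j_1}\sqrt{\ell_j}\,\chi(s/\ell_j).$$

Then $g(1/2)=0$ and $0\le g\le C\sqrt{\ell_{j_0}}$. Since $|\chi(s)-\chi(t)|\le(8|s-t|)^{1/4}$, the $1/4$-Hölder constant of $g$ is at most $C\ell_{j_0}^{1/4}$. This tends to zero as $n\to\infty$.

On an $\ell_k$-block, the terms of $g$ with $j\ne k$ have total oscillation at most

$$2H\Big\{\sum_{j>k}\sqrt{\ell_j}+\sum_{j<k}\frac{8\ell_k}{\sqrt{\ell_j}}\Big\}\le\frac{18}{31}H\sqrt{\ell_k}.$$

Call $k$ *regular* if $W$ oscillates by at most $H\sqrt{\ell_k}$ on each $\ell_k$-block containing $\tau$. By Theorem 2, each $k$ is regular with probability at least $49/50$. A regular $k$ has two properties.

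(a) The time $\tau$ lies in the interior of the first quarter of its $\ell_k$-block. Otherwise the $k$th term of $g$ vanishes at $\tau$. Moving to the peak of that term in the block would then raise $Y$ by at least $(2-1-18/31)H\sqrt{\ell_k}>0$.

(b) Throughout that block, $Y\ge M-4H\sqrt{\ell_k}$.

**The sites.** Let $x_j(s)=1$ if the fractional part of $s/\ell_j$ is less than $1/4$, and $x_j(s)=-1$ otherwise. Consider the walk

$$z_k(s)=\sum_{j_0\le j<k}x_j(s),\qquad j_0\le k\le j_1+1.$$

Let $E_k$ be the set of $s\in[1/2,1)$ for which this walk first attains its overall maximum at the index $k$. The sets $E_k$ are disjoint, and each is a union of half-open dyadic intervals of length $\ell_{j_1}/4$. Take

$$\rho_k=8H\sqrt{\ell_k},\qquad h_k=C_3\ell_k^2,$$

where $C_3$ is a fixed power of two, so large that every spike has $1/4$-Hölder constant at most $1/2$. For large $n$ we have $h_k\le Cn^{-3/2}\le\ell_{j_1}/4$. So $E_k$ is tiled by dyadic intervals of length $h_k$, and we let $\mathcal I_k$ consist of these.

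A sum of non-negative spikes with disjoint supports equals their maximum, so it also has Hölder constant at most $1/2$. Thus all the $f_\eta$ belong to $\mathcal F_{1/4}$ for large $n$.

**Many sites are useful at most scales.** Call $k$ a *record* if $z_k(\tau)>z_j(\tau)$ for all $j_0\le j<k$. Call $k\le j_1$ *good* if it is both regular and a record.

Suppose that $k$ is good, and let $s$ be uniform on the $\ell_k$-block containing $\tau$. The steps $x_j(s)$ with $j<k$ agree a.s. with those of $\tau$. The steps with $j\ge k$ depend on distinct binary digits of $s$. They are therefore independent, and equal to $1$ with probability $1/4$. A walk with such steps ever exceeds its starting value with probability at most $1/3$. Hence at least two thirds of the block belongs to $E_k$. By (b), at least $2\ell_k/(3h_k)$ sites of $\mathcal I_k$ are useful.

Let $Q$ be the number of indices in $[j_0,j_1]$ that are not regular. By (a), $z_{j_1+1}(\tau)\ge K-2Q$. The number of records in $[j_0,j_1+1]$ is one more than the maximum of the walk, so at least $K-2Q$ records lie in $[j_0,j_1]$. Therefore at least $K-3Q$ indices are good.

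Fix an algorithm, and take $\Gamma$ and the $n_k$ from Proposition 5. Then

$$\sum_kP[\Gamma,\ k\text{ is good}]\ge K\Big(1-\frac3{50}-\frac1{25}\Big)=0.9K.$$

At least $0.8K$ of these probabilities are $1/2$ or more. At most $K/2$ indices have $n_k>2n/K$. So there are at least $0.3K$ indices with

$$w_k\ge\frac{\ell_k}{3h_k}\ge\frac c{\ell_k},\qquad n_k\le\frac{2n}K.\tag{8}$$

**Conclusion.** On a useful site, $W$ comes within $C\sqrt{\ell_{j_0}}$ of its own maximum. By Eq. 6, $u_k\le Cn^{-3/8}$. For the indices in Eq. 8 we thus have $n_ku_k\le Cn^{5/8}$, whereas $w_k\ge cn^{3/4}$. Hence $w_k-n_ku_k\ge c/\ell_k$ for large $n$.

Also $q_k\asymp\ell_k/K$, and $n\ell_k/K^2\ge cn^{1/8}/K^2\to\infty$. Each of these indices therefore contributes to the sum in Eq. 4 at least

$$c\,\frac{(\ell_k/K)^2\,\ell_k\,\ell_k^{-2}}{n\ell_k/K^2}=\frac cn.$$

Summing gives $e_n^2\ge cK/n$. □

Section 3.2 and Propositions 3, 6 and 7 together prove Theorem 1.

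## 6 Discussion

We have found the order of the optimal error for one-sided crossing probabilities at every Hölder exponent. There are two transitions. Below $\gamma=1/2$ the problem becomes harder than integration, because a spike of height $\rho$ interacts with the path over a time $\rho^2$ that exceeds its width. At $\gamma=1/4$ the usual Monte Carlo rate is lost.

The lower bounds also limit exact simulation. Suppose that a procedure returns $N$ independent exact draws of the crossing indicator for every $f\in\mathcal F_\gamma$, possibly sharing evaluations between draws, at mean cost at most $n\ge2$. Averaging the draws gives $e_n\le1/(2\sqrt N)$. For $\gamma\ge1/2$ this forces $n\ge cN^{1/(2\gamma+1)}$, which is $cN^{1/5}$ at the smoothness used by Beskos et al. (2008). For $\gamma\le1/4$, Corollary 1 excludes even a single exact draw at bounded mean cost. For larger exponents the corollary asserts only the existence of an unbiased estimator, which need not take values in $[0,1]$.

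Our measure of cost is the number of evaluations of the boundary. The lower bounds hold a fortiori for total work. The upper bounds treat as free the maxima $y_J$, the function $\psi$ and the expectation $E\,\psi(L_{k_0})$, and we make no claim about the arithmetic cost of these operations. Determining the optimal total work, and treating two-sided boundaries and multivariate regions, are natural next problems.
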